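# Last-iterate rates and acceleration of the relaxed customized proximal point algorithm for monotropic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed customized proximal point algorithm (PPA) of Cai, Gu, He and Yuan is a form of the alternating direction method (ADM) followed by a relaxation step. Over general convex programs, the worst-case KKT residual of its last iterate is of order $1/\sqrt t$, and no choice of relaxation factors improves this order. We show that much more is true for monotropic programs, whose objective is a sum of arbitrary closed convex functions of linear forms. We assume that a saddle point exists and that the subproblems are solvable. We do not assume smoothness, strong convexity or an error bound.

On this class the customized PPA satisfies the subgradient inequality of a potential function, up to a quadratic error whose coefficient depends only on the matrices. Three rates follow, all with a fixed penalty parameter. First, for a constant factor $\gamma\in(0,2)$ the residual is at most $D/(\gamma t-T)$ once $\gamma t>T$, where $D$ is the initial distance to a solution and $T$ depends only on $\gamma$ and the matrices. The leading term is sharp. Second, relaxation factors chosen in advance from the horizon $t$ and the matrices give the rate $O(t^{-p})$, where $p=\log_2(1+\sqrt2)\approx1.27$. Third, an extrapolated variant has residual $O(1/t^2)$. We also show that the dependence on the matrices cannot be removed.

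**Keywords:** Proximal point algorithm, alternating direction method, over-relaxation, monotropic programming, last-iterate convergence rate, acceleration

## 1 Introduction

The alternating direction method (ADM, [12]) is a standard solver for

$$\min\{F(x)+G(y)\mid Ax+By=b\},\tag{1.1}$$

where $F$ and $G$ are closed proper convex functions on $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, and $b\in\mathbb R^m$. Constraint sets are included in $F$ and $G$. ADM is a proximal point algorithm (PPA) for a monotone operator built from the dual problem [11]. Cai, Gu, He and Yuan [6] obtained a version of it by applying a customized PPA directly to the optimality conditions of (1.1). Their aim was to accelerate ADM at no extra cost, through a relaxation step with a factor $\gamma\in(0,2)$. They proved an $O(1/(\gamma t))$ bound for the average of the iterates, in support of the preference for $\gamma>1$ that they attribute to [4].

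The experiments in [6] concern the last iterate, for which the general theory says something different. The standard bound on the residual is $D/\sqrt{\gamma(2-\gamma)(t+1)}$, where $D$ is the initial distance to a solution; see [9, 17]. It is smallest at $\gamma=1$, and its order is attained by two lines in the plane [1]. Anchoring improves the order to $1/t$ [20], which is optimal for general monotone operators [27].

The PPA for minimizing a convex *function* behaves much better. Its last iterate has residual $O(1/t)$ [15], long relaxation steps accelerate it [29], and extrapolation gives an $O(1/t^2)$ rate [16, 22]. For ADM, faster rates have been obtained under smoothness or strong convexity [10, 13, 24]. Acceleration by relaxation was conjectured in [1] for problems with one smooth term. Error bounds give linear or Hölder rates [5, 30], but their constants depend on all the data, and the fast regime can begin arbitrarily late even when the matrices are fixed.

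This paper shows that the customized PPA behaves like the PPA for a convex function whenever (1.1) is separable down to scalar functions. Write $u=(x,y)$, $\theta(u)=F(x)+G(y)$ and $C=(A,B)$. Following [28], we call (1.1) *monotropic* if

$$\theta(u)=\sum_i f_i\big((Eu)_i\big),\qquad E=\begin{pmatrix}E_1&0\\0&E_2\end{pmatrix},\tag{1.2}$$

where the sum is finite and each $f_i:\mathbb R\to(-\infty,+\infty]$ is closed, proper and convex. This class contains linear and convex quadratic programs, the lasso, logistic regression, support vector machines, entropy maximization, convex-cost network flows and anisotropic total variation models. It does not contain semidefinite programs or isotropic total variation models.

Assume that a saddle point exists and that the subproblems are solvable. For monotropic problems we prove the following results. Their constants do not depend on the functions $f_i$, on $b$ or on the penalty parameter.

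1). For constant $\gamma\in(0,2)$, the last residual is at most $D/(\gamma t-T_\gamma)$ when $\gamma t>T_\gamma$, where $T_\gamma$ depends only on $\gamma$ and $(A,B,E)$ (Theorem 4.3). A scalar example attains $D/(\gamma t+1)$. Over-relaxation therefore divides the asymptotic worst-case residual by exactly $\gamma$.

2). Relaxation factors that depend only on the horizon $t$ and on $(A,B,E)$ give residual and objective error $O(t^{-p})$, with $p=\log_2(1+\sqrt2)$ (Theorem 5.4). These factors may exceed 2. Nothing else in the algorithm changes.

3). A variant with extrapolation, whose parameters depend on the same information, has residual $O(1/t^2)$ (Theorem 6.2).

The results hold more generally under an exchange property (Definition 3.1), and all three follow from one inequality (Theorem 3.5). The matrix constant involved can be very large. It is at most $m$ for some basic network problems, and Section 7 shows that such a constant is unavoidable.

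Several ingredients come from earlier work. We prove the exchange property by the circuit argument behind the proximity theorems of [8, 18]. Similar matrix constants govern the algorithms of [7, 18], which are different from ADM and depend polylogarithmically on the accuracy. Our subject is the ADM step with a fixed penalty. Quantitative relaxations of cyclic monotonicity go back to angle-bounded operators [3]. Section 5 builds on the silver stepsizes of [2] and the composition technique of [14, 31], and Section 6 adapts the schemes of [16, 21, 22, 25]. To our knowledge, Theorem 3.5 and the resulting rates for ADM are new, as is the unbalanced recursion that preserves the silver exponent in the presence of the error term.

Section 2 recalls the algorithm, and Section 3 constructs the potential function. Sections 4, 5 and 6 prove the three rates. Section 7 discusses their sharpness, and Section 8 concludes.

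## 2 Preliminaries

Fix $\beta>0$. Throughout, we assume that the Lagrange function $\theta(u)-\lambda^T(Cu-b)$ has a saddle point $(x^*,y^*,\lambda^*)$, with optimal value $\theta^*$. We also assume that the subproblems in (2.1) have solutions for every input. This holds, for example, when $A$ and $B$ have full column rank; see [23] for a general treatment of this issue.

**Algorithm 1: The relaxed customized PPA of [6], with variable factors**

*Step 1. PPA step.* Given $v^k=(y^k,\lambda^k)$, compute

$$\begin{cases}\tilde x^k\in\arg\min_x\{F(x)-(\lambda^k)^TAx+\frac\beta2\|Ax+By^k-b\|^2\},\\ \tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+By^k-b),\\ \tilde y^k\in\arg\min_y\{G(y)-(\tilde\lambda^k)^TBy+\frac\beta2\|A\tilde x^k+By-b\|^2\}.\end{cases}\tag{2.1}$$

*Step 2. Relaxation step.* With $\tilde v^k=(\tilde y^k,\tilde\lambda^k)$, set $v^{k+1}=v^k-\gamma_k(v^k-\tilde v^k)$.

For $\gamma_k\equiv1$ this is ADM with the blocks taken in the order $y,x$. The subproblems depend on $v^k$ only through $z^k=By^k-\lambda^k/\beta$. Put

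$$q^k=B\tilde y^k-\tilde\lambda^k/\beta,\qquad g^k=b-A\tilde x^k-B\tilde y^k,\qquad z^*=By^*-\lambda^*/\beta,\qquad D=\|z^0-z^*\|.$$

In the notation of [6], $\beta D^2=\|v^0-v^*\|_M^2$. Substitution gives

$$z^k=q^k+g^k,\qquad z^{k+1}=z^k-\gamma_kg^k.\tag{2.2}$$

We call $(q,g)$ a *pair* if there is $(\tilde x,\tilde y,\tilde\lambda)$ such that

$$q=B\tilde y-\tilde\lambda/\beta,\quad g=b-A\tilde x-B\tilde y,\quad A^T\tilde\lambda\in\partial F(\tilde x),\quad B^T(\tilde\lambda+\beta g)\in\partial G(\tilde y).\tag{2.3}$$

The optimality conditions of (2.1) say that $(q^k,g^k)$ is a pair, and so is $(z^*,0)$. By (2.3), the only violations of the KKT conditions are $g$ and $\beta B^Tg$. We therefore call $\|g\|$ the *residual*.

**Lemma 2.1.** *Any two pairs satisfy $(q-q')^T(g-g')\ge0$. Hence every $z\in\mathbb R^m$ equals $q+g$ for exactly one pair, and both $q$ and $g$ are nonexpansive functions of $z$. Moreover, in (2.3),*

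$$|\theta(\tilde x,\tilde y)-\theta^*|\le\big(\|\lambda^*\|+\beta\|q-z^*\|\big)\|g\|.\tag{2.4}$$

*Proof.* Adding the monotonicity inequalities of $\partial F$ and $\partial G$ gives $\beta(q-q')^T(g-g')\ge0$. Thus $\|z-z'\|^2\ge\|q-q'\|^2+\|g-g'\|^2$. Existence follows by applying (2.1) to $(0,-\beta z)$. The subgradient inequalities at the saddle point and at $(\tilde x,\tilde y)$ give

$$0\le\theta(\tilde x,\tilde y)-\theta^*+(\lambda^*)^Tg\le\beta g^T(q-z^*),$$

which implies (2.4). □

## 3 A potential function for the customized PPA

The analysis in [6] rests on the monotonicity in Lemma 2.1. In this section we obtain a stronger inequality from the following property.

**Definition 3.1.** Problem (1.1) has the *exchange property with constant* $\kappa\ge0$ if, for all $u,u'\in\operatorname{dom}\theta$, there is $d=(d_x,d_y)$ such that

$$Cd=C(u'-u),\qquad \theta(u+d)+\theta(u'-d)\le\theta(u)+\theta(u'),\qquad\|Bd_y\|\le\kappa\|Cd\|.$$

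The property involves neither $b$ nor $\beta$. To verify it for (1.2), consider the subspace $W=\{(Eu,Cu)\mid u\in\mathbb R^{n_1+n_2}\}$. A nonzero vector of $W$ is *elementary* if its support is minimal. Up to scaling there are finitely many elementary vectors. Every $w\in W$ is a sum of elementary vectors $w^j$ that *conform* to it, meaning that $w^j_i\ne0$ implies $w^j_iw_i>0$ [28, Chapter 10]. Define

$$\chi=\max_{\substack{(e,r)\text{ elementary in }W\\ r\ne0}}\ \frac{\min\{\|Bd_y\|\mid Ed=e,\ Cd=r\}}{\|r\|},\tag{3.1}$$

with $\chi=0$ if there is no such vector. This is a finite number determined by $(A,B,E)$.

**Lemma 3.2.** *Every monotropic problem has the exchange property with $\kappa=\sqrt m\,\chi$.*

*Proof.* Write $(E(u'-u),C(u'-u))$ as a sum of conforming elementary vectors $(e^j,r^j)$. For each $j$ with $r^j\ne0$, let $d^j$ attain the minimum in (3.1). Let $d$ be the sum of these $d^j$. Then $Cd=C(u'-u)$, and conformity gives

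$$\|Bd_y\|\le\chi\sum_j\|r^j\|_1=\chi\|Cd\|_1\le\sqrt m\,\chi\|Cd\|.$$

Put $a=Eu$ and $a'=Eu'$. Conformity also gives $(Ed)_i=\tau_i(a_i'-a_i)$ with $\tau_i\in[0,1]$. By convexity,

$$f_i\big(a_i+\tau_i(a_i'-a_i)\big)+f_i\big(a_i'-\tau_i(a_i'-a_i)\big)\le f_i(a_i)+f_i(a_i').$$

Summing over $i$ completes the proof. □

*Remark 3.3.* Suppose that $B=-I$, that the rows of $E_2$ include those of $I$, and that the matrix obtained by stacking $E$ and $C$ is totally unimodular. Elementary vectors are then multiples of $\{0,\pm1\}$-vectors, so $\chi\le\sqrt m$ and we can take $\kappa=m$. This covers anisotropic total variation denoising on a graph with any separable convex fidelity term, split as $\nabla x-y=0$. It also covers convex-cost network flows, split as $x-y=0$ with $G$ enforcing flow conservation.

From here to the end of Section 6 we assume the exchange property with constant $\kappa$, and we put

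$$K=2\kappa+1.$$

We perturb the cost and the right-hand side of (1.1) at the same time:

$$H(s,r)=\inf\{\theta(u)/\beta-s^TBy\mid Cu=b-r\}.$$

Let $\mathcal G$ be the set of all $g$ that occur in pairs. It contains $0$.

**Lemma 3.4.** *The function $H$ is finite on $\mathcal G\times\mathcal G$. For every pair $(q,g)$ and all $s,s',r,r'\in\mathcal G$,*

$$H(g,s)-H(s,g)\ge q^T(s-g),\tag{3.2}$$

$$|H(s,r)-H(s,r')-H(s',r)+H(s',r')|\le\kappa\|s-s'\|\,\|r-r'\|.\tag{3.3}$$

*Proof.* Let $\tilde u=(\tilde x,\tilde y)$ and $\tilde\lambda$ satisfy (2.3). For every $u$,

$$\theta(u)/\beta-g^TBy\ge\theta(\tilde u)/\beta-g^TB\tilde y+\tilde\lambda^TC(u-\tilde u)/\beta.$$

Hence $\tilde u$ attains $H(g,g)$, and

$$H(g,r)\ge H(g,g)-\tilde\lambda^T(r-g)/\beta,\qquad H(s,g)\le H(g,g)-(s-g)^TB\tilde y.$$

These inequalities prove finiteness. Taking $r=s$ and subtracting proves (3.2).

Now let $u,u'\in\operatorname{dom}\theta$ satisfy $Cu=b-r$ and $Cu'=b-r'$, and take $d$ from Definition 3.1. Then $u+d$ is feasible for $r'$, and $u'-d$ is feasible for $r$. Therefore

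$$H(s,r')+H(s',r)\le\big(\theta(u)/\beta-s^TBy\big)+\big(\theta(u')/\beta-s'^TBy'\big)+(s'-s)^TBd_y.$$

The last term is at most $\kappa\|s-s'\|\|r-r'\|$. Taking infima over $u$ and $u'$ gives one side of (3.3). Interchanging $r$ and $r'$ gives the other. □

We define the *potential* of a pair by

$$\Psi(q,g)=q^Tg+H(g,0)-H(0,g).$$

**Theorem 3.5.** *Under the exchange property, $\Psi\ge0$ and $\Psi(z^*,0)=0$. Any two pairs satisfy*

$$\Psi(q',g')\ge\Psi(q,g)+g^T(q'-q)-2\kappa\|g\|\min\{\|g'\|,\|g-g'\|\}.\tag{3.4}$$

*Proof.* Nonnegativity is (3.2) with $s=0$, and $\Psi(z^*,0)=0$ by definition. Put $S(s,r)=H(s,r)-H(r,s)$. Applying (3.2) to $(q',g')$ with $s=g$ gives

$$\Psi(q',g')-\Psi(q,g)-g^T(q'-q)=q'^T(g'-g)+S(g',0)+S(0,g)\ge S(g,g')+S(g',0)+S(0,g).$$

For $a,s,r\in\mathcal G$, the cyclic sum $S(a,s)+S(s,r)+S(r,a)$ equals

$$\big[H(s,r)-H(s,a)-H(a,r)+H(a,a)\big]-\big[H(r,s)-H(r,a)-H(a,s)+H(a,a)\big].$$

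By (3.3), its absolute value is at most $2\kappa\|s-a\|\|r-a\|$. Apply this bound to the cycle $(g,g',0)$, once with $a=0$ and once with $a=g$. □

*Remark 3.6.* Without its last term, (3.4) would say that $g$ is a subgradient of a convex function at $q$. Then (2.2) would be the relaxed PPA for that function. The last term contains only residuals, and it does not grow with the distance between $q$ and $q'$. This is what permits long steps.

## 4 Convergence rate for a constant relaxation factor

In this section $\gamma_k\equiv\gamma\in(0,2)$. Write $V_k=\|g^k\|$, $\Psi_k=\Psi(q^k,g^k)$ and $a_+=\max\{a,0\}$. Set

$$Q=\frac{K^2}{2-\gamma},\qquad T_\gamma=10Q\log\frac{64Q^2}{\gamma(2-\gamma)}.\tag{4.1}$$

Note that $Q\ge\max\{\gamma,1/2\}$.

**Lemma 4.1.** *The sequence $\{V_k\}$ is nonincreasing, and*

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-2\gamma\Psi_k-\gamma(2-\gamma)V_k^2,\tag{4.2}$$

$$\Psi_k-\Psi_{k+1}\ge\gamma V_{k+1}^2-V_{k+1}\sqrt{\gamma Q(V_k^2-V_{k+1}^2)}.\tag{4.3}$$

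*Proof.* Inequality (3.4) with $(q',g')=(z^*,0)$ gives $(g^k)^T(q^k-z^*)\ge\Psi_k$. Expanding $\|z^{k+1}-z^*\|^2$ by (2.2) now gives (4.2).

Let $\Delta=g^k-g^{k+1}$. Then

$$q^k-q^{k+1}=\gamma g^k-\Delta=\gamma g^{k+1}+(\gamma-1)\Delta.$$

Lemma 2.1 gives $\gamma(g^k)^T\Delta\ge\|\Delta\|^2$, so $V_k^2-V_{k+1}^2\ge\frac{2-\gamma}{\gamma}\|\Delta\|^2$. Inequality (3.4) gives $\Psi_k-\Psi_{k+1}\ge\gamma V_{k+1}^2-KV_{k+1}\|\Delta\|$. Together these prove (4.3). □

We sum (4.3) with weights that grow geometrically at first and linearly afterwards.

**Lemma 4.2.** *There are numbers $c_k\in(0,\gamma]$ with $\sum_{k\ge0}(\gamma-c_k)\le T_\gamma$ such that, for every $t\ge0$,*

$$\sum_{k<t}c_k(\Psi_k-\Psi_t)+\frac{\gamma(2-\gamma)}4V_0^2\ge\frac12(\gamma t-T_\gamma)_+^2V_t^2.\tag{4.4}$$

*Proof.* Define

$$c_0=\frac{\gamma(2-\gamma)}{8Q},\qquad\omega_k=c_0+\dots+c_k,\qquad c_{k+1}=\gamma\min\Big\{1,\frac{\omega_k}{8Q}\Big\}.$$

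Let $k_1$ be the first index with $\omega_{k_1}\ge8Q$. Before this index, $\omega_k$ grows by the factor $1+\gamma/(8Q)\ge e^{\gamma/(9Q)}$. Hence

$$\gamma k_1\le\gamma+9Q\log(8Q/c_0)\le T_\gamma.$$

For $k>k_1$ we have $c_k=\gamma$. It follows that $\sum_k(\gamma-c_k)\le\gamma k_1\le T_\gamma$, and that

$$(\omega_k-Q)_+\ge\big(\gamma(k+1)-T_\gamma\big)_+\quad\text{for all }k.\tag{4.5}$$

Put $\sigma_k=Q\omega_k+\omega_k^2/4$. By (4.3) and Young's inequality,

$$\omega_k(\Psi_k-\Psi_{k+1})\ge b_kV_{k+1}^2-\sigma_k(V_k^2-V_{k+1}^2),\qquad b_k=\gamma\omega_k-\frac{\gamma Q\omega_k}{4Q+\omega_k}.$$

Here $b_k\ge\gamma\max\{3\omega_k/4,\ \omega_k-Q\}$. Since $c_{k+1}\le Q$,

$$\sigma_{k+1}-\sigma_k\le c_{k+1}(2Q+\omega_k/2)\le3\gamma\omega_k/4\le b_k.$$

Summing by parts twice, and then using $V_{k+1}\ge V_t$, we obtain

$$\sum_{k<t}c_k(\Psi_k-\Psi_t)\ge-\sigma_0V_0^2+\sigma_tV_t^2+\sum_{k<t}(b_k-\sigma_{k+1}+\sigma_k)V_{k+1}^2\ge-\sigma_0V_0^2+V_t^2\sum_{k<t}b_k.$$

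Finally, $\sigma_0\le2Qc_0=\gamma(2-\gamma)/4$, and (4.5) gives $\sum_{k<t}b_k\ge\frac12(\gamma t-T_\gamma)_+^2$. □

**Theorem 4.3.** *Suppose that (1.1) has the exchange property, and let $\gamma_k\equiv\gamma\in(0,2)$. Whenever $\gamma t>T_\gamma$, Algorithm 1 satisfies*

$$\|g^t\|\le\frac{D}{\gamma t-T_\gamma},\qquad|\theta(\tilde x^t,\tilde y^t)-\theta^*|\le\frac{(\|\lambda^*\|+\beta D)D}{\gamma t-T_\gamma}.$$

*Proof.* Summing (4.2) gives $D^2\ge2\gamma\sum_{k<t}\Psi_k+\gamma(2-\gamma)V_0^2$. Since $\Psi\ge0$ and $c_k\le\gamma$, this is at least twice the left side of (4.4), which proves the first bound. The second follows from (2.4) and $\|q^t-z^*\|\le\|z^t-z^*\|\le D$. □

## 5 Acceleration by relaxation alone

We now allow factors greater than 2. Put

$$T=T_1=10K^2\log(64K^4),\qquad L=20T^2,\qquad\rho=1+\sqrt2,\qquad p=\log_2\rho.$$

A *block of length* $n$ is a list of $n-1$ relaxation factors. Starting from a point $z$, it performs $n$ PPA steps separated by these relaxation steps, and it outputs the last pair.

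**Definition 5.1.** A block has *weight* $\ell$ and *defect* $\varepsilon$ if, for every starting point $z$ and every pair $(q',g')$, its output $(q,g)$ satisfies

$$2\ell\big(\Psi(q,g)-\Psi(q',g')\big)+(1-\varepsilon)\ell^2\|g\|^2+\|q-q'\|^2\le\|z-q'\|^2+L\ell\|g'\|^2.\tag{5.1}$$

Taking $(q',g')=(z^*,0)$ shows that a block with small defect has residual $O(\|z-z^*\|/\ell)$. We shall construct blocks whose weight is much larger than their length.

**Lemma 5.2.** *The block of length $n$ with all factors equal to 1 has weight $n$ and defect $L/n$.*

*Proof.* Use the notation of Section 4 with $\gamma=1$ and $t=n-1$. Write $\Psi'=\Psi(q',g')$ and $V'=\|g'\|$. By (2.2) and (3.4),

$$\|q^k-q'\|^2+2(\Psi_k-\Psi')+V_k^2\le\|z^k-q'\|^2+2KV'V_k.\tag{5.2}$$

Since $q^k-q^t=g^{k+1}+\dots+g^t$, (3.4) also gives

$$\Psi_k-\Psi_t\ge-V_t\sum_{j\le t}V_j-KV_tV_k.$$

Multiply this by $1-c_k$, sum over $k<t$ and add (4.4). As $K\le T$, the result is

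$$2\sum_{k\le t}(\Psi_k-\Psi_t)\ge(t-T)_+^2V_t^2-\tfrac12V_0^2-4TV_t\sum_{k\le t}V_k.$$

Now sum (5.2) over $k\le t$, using $z^{k+1}=q^k$ and

$$4TV_tV_k\le\tfrac14V_k^2+16T^2V_t^2,\qquad2KV'V_k\le\tfrac14V_k^2+4K^2V'^2.$$

We obtain

$$2n(\Psi_t-\Psi')+\big[(t-T)_+^2-16T^2n\big]V_t^2+\|q^t-q'\|^2\le\|z-q'\|^2+4K^2nV'^2.$$

The assertion follows from $(t-T)_+^2\ge n^2-2n(1+T)\ge n^2-4T^2n$ and $4K^2\le L$. □

The next lemma joins two blocks by a long relaxation step.

**Lemma 5.3.** *Let $\mathcal S_1,\mathcal S_2$ be blocks of weight $\ell$ with defects $\varepsilon_1,\varepsilon_2\in[0,1]$, and put $\eta=L/\ell$. If*

$$\frac25\le\frac h\ell\le\frac{1-\varepsilon_1-6\eta}{\rho},$$

*then the block $(\mathcal S_1,\,1+h,\,\mathcal S_2)$ has weight $2\ell+h$ and defect $\varepsilon_2+0.18\varepsilon_1+4\eta$.*

*Proof.* Let $(q_1,g_1)$ and $(q_2,g_2)$ be the outputs of the two parts, with potentials $\Psi_1$ and $\Psi_2$. The second part starts at $\hat z=q_1-hg_1$. Put

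$$\xi=\frac h\ell,\quad\alpha=1-\varepsilon_2,\quad X=\|g_1\|^2,\quad Y=\|g_2\|^2,\quad\delta=\frac{\Psi_1-\Psi_2}\ell,\quad d=\frac{q_1-q_2}\ell.$$

For any pair $(q',g')$ with potential $\Psi'$, (3.4) gives

$$\|\hat z-q'\|^2+2h(\Psi_1-\Psi')\le\|q_1-q'\|^2+h^2X+Lh(X+\|g'\|^2).$$

Adding (5.1) for both parts yields

$$2(2\ell+h)(\Psi_2-\Psi')+\ell^2R+\|q_2-q'\|^2\le\|z-q'\|^2+L(2\ell+h)\|g'\|^2,\tag{5.3}$$

where

$$R=2(1+\xi)\delta+(1-\varepsilon_1-\xi^2-\eta)X+\alpha Y.$$

It remains to bound $R$ from below. Apply (5.1) for the second part with the comparison pairs $(q_1,g_1)$ and $(q_2,g_2)$, and apply (3.4) once more. This gives

$$\|d\|^2+\alpha Y\le2\delta+(\xi^2+\eta)X,\tag{5.4}$$

$$(\alpha-\eta)Y\le\|d-\xi g_1\|^2,\tag{5.5}$$

$$2g_1^Td\ge2\delta-\eta(X+Y).\tag{5.6}$$

Add (5.4) and (5.5), and use (5.6) and $\xi\le1$. Then

$$(1-\xi)\delta\ge(\alpha-\eta)Y-(\xi^2+\eta)X.\tag{5.7}$$

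Next insert $\|d\|^2\ge2(1+\xi)g_1^Td-(1+\xi)^2X$ in (5.4), and use (5.6). Then

$$2\xi\delta+(\alpha-2\eta)Y\le\big(\xi^2+(1+\xi)^2+3\eta\big)X.$$

Eliminating $\delta$ between this inequality and (5.7) gives

$$\big((1+\xi)\alpha-2\eta\big)Y\le(1+\xi+3\eta)X,$$

and hence

$$X\ge(\alpha-5\eta)Y.\tag{5.8}$$

Let $\mu=(3+\xi)/(1-\xi)$ and $c=1-\varepsilon_1-\mu(\xi^2+\eta)$. Since $\xi\le1/\rho$, we have $\mu\le\rho^2<6$ and $\mu\xi^2\le\rho\xi$. The hypothesis on $h$ thus gives $0\le c\le1$. By (5.7) and (5.8),

$$R\ge\mu(\alpha-\eta)Y+cX\ge\big((\mu+c)\alpha-11\eta\big)Y.$$

Because $\mu+c=(2+\xi)^2-\varepsilon_1-\mu\eta$ and $(2+\xi)^2\ge5.76$, we conclude that

$$R\ge\big((2+\xi)^2\alpha-\varepsilon_1-17\eta\big)Y\ge(2+\xi)^2(\alpha-0.18\varepsilon_1-4\eta)Y.$$

Substituting this in (5.3) proves the lemma. □

Joining two copies of one block doubles its length and multiplies its weight by almost $\rho$. It also multiplies the bound on the defect by about $1.18$, so this balanced recursion cannot be continued indefinitely. Lemma 5.3 charges much less for the defect of the first part than for that of the second. We exploit this by requiring different accuracies from the two parts.

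Define

$$\zeta_k=\frac{1.02^{-k}}{100},\qquad\ell_0=\lceil1000L\rceil,\qquad h_k=\Big\lfloor\frac{(1-2\zeta_k)\ell_k}{\rho}\Big\rfloor,\qquad\ell_{k+1}=2\ell_k+h_k.$$

Since $\ell_k\ge2^k\ell_0$, we have $6L/\ell_k\le\zeta_k$ and $h_k/\ell_k\ge2/5$. Moreover, $\rho(1-\zeta_k)\ell_k\le\ell_{k+1}\le\rho\ell_k$ and $\sum_k\zeta_k=0.51$. Therefore

$$0.49\,\rho^k\ell_0\le\ell_k\le\rho^k\ell_0.\tag{5.9}$$

**Algorithm 2: The block $\mathcal S(k,\varepsilon)$, for $L/\ell_k\le\varepsilon\le\zeta_k$**

*Case 1.* If $k=0$ or $\varepsilon<100L/\ell_{k-1}$, return the block of length $\ell_k$ with all factors equal to 1.

*Case 2.* Otherwise return

$$\Big(\mathcal S\big(k-1,\min\{2\varepsilon,\zeta_{k-1}\}\big),\ \ 1+h_{k-1},\ \ \mathcal S(k-1,\,0.6\varepsilon)\Big).$$

**Theorem 5.4.** *There is an absolute constant $c$ with the following property. For every $\kappa\ge0$ and every integer $t\ge1$, there are positive integers $\gamma_0,\dots,\gamma_{t-2}$ such that, on every problem with exchange constant $\kappa$ and for every $\beta>0$, Algorithm 1 satisfies*

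$$\|g^{t-1}\|\le\frac{cK^2D}{t^{p}},\qquad\|q^{t-1}-z^*\|\le D.$$

*The objective error of $(\tilde x^{t-1},\tilde y^{t-1})$ is at most $cK^2D(\|\lambda^*\|+\beta D)\,t^{-p}$.*

*Proof.* We first show by induction that $\mathcal S(k,\varepsilon)$ has weight $\ell_k$ and defect $\varepsilon$. Case 1 follows from Lemma 5.2. In Case 2, both recursive calls have admissible arguments, and Lemma 5.3 applies because $\varepsilon_1+6\eta\le2\zeta_{k-1}$. The resulting defect is at most $0.6\varepsilon+0.36\varepsilon+0.04\varepsilon=\varepsilon$.

Next we bound the length of $\mathcal S(n,\zeta_n)$. Its recursion tree has at most $2^{n-k}$ nodes $(k,\varepsilon)$ at level $k$. Let $W_k$ be the sum of $(\zeta_k/\varepsilon)^{1/4}$ over these nodes. Since

$$1.02^{1/4}\big(2^{-1/4}+0.6^{-1/4}\big)<1.99,$$

we have $W_{k-1}\le2^{n-k}+1.99W_k$. The first term accounts for children whose argument is $\zeta_{k-1}$. As $W_n=1$, induction gives $W_k\le100\cdot2^{n-k}$.

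Every leaf at level $k$ has $\varepsilon\le\ell_0/\ell_k$. There are thus at most $W_k(\ell_0/(\zeta_k\ell_k))^{1/4}$ such leaves, each of length $\ell_k$. By (5.9), the total length is at most

$$100^{5/4}\,2^n\ell_0\sum_{k\ge0}\Big(\frac{\rho^{3/4}\,1.02^{1/4}}2\Big)^k=c_12^n\ell_0.$$

The ratio of the series is less than $0.98$, so $c_1$ is a finite absolute constant.

Suppose that $t\ge c_1\ell_0$, and take the largest $n$ with $c_12^n\ell_0\le t$. Precede $\mathcal S(n,\zeta_n)$ by enough steps with factor 1 to reach length $t$. These steps do not increase the distance to $z^*$. Inequality (5.1) with $(q',g')=(z^*,0)$ gives

$$0.99\,\ell_n^2\|g^{t-1}\|^2+\|q^{t-1}-z^*\|^2\le D^2.$$

By (5.9), $\ell_n\ge0.49\,\ell_0\,(t/(2c_1\ell_0))^p$. Hence $\|g^{t-1}\|=O(\ell_0^{p-1}D/t^p)$.

If $t<c_1\ell_0$, use factors equal to 1 throughout. For $t\le2T+2$, Lemma 4.1 gives $\|g^{t-1}\|\le D/\sqrt t=O(T^{p-1/2}D/t^p)$. For larger $t$, Theorem 4.3 gives $\|g^{t-1}\|\le2D/t=O(\ell_0^{p-1}D/t^p)$.

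Since $p<1.28$, both $T^{p-1/2}$ and $\ell_0^{p-1}$ are $O(K^2)$. The objective bound follows from (2.4). □

*Remark 5.5.* Only an upper bound on $\kappa$ is needed. If none is known, one can design the factors with $K=\log t$. This gives the rate $O(t^{-p}\log^2t)$ for all sufficiently large horizons $t$. The absolute constants have not been optimized.

## 6 Acceleration by extrapolation

If a few more vectors may be stored, Theorem 3.5 yields a faster rate with the same subproblems and the same $\beta$. Put

$$\nu=512K,\qquad J=\lceil\nu\log(2\nu^2)\rceil+1.$$

For $w\in\mathbb R^m$, let $\mathcal R(w)$ be the last pair obtained from $J$ PPA steps at the points

$$z_0=w,\qquad z_{j+1}=\tfrac1\nu w+\big(1-\tfrac1\nu\big)q_j,$$

where $(q_j,g_j)$ is the pair with sum $z_j$.

**Lemma 6.1.** *The pair $(q,g)=\mathcal R(w)$ satisfies $\|q+\nu g-w\|\le\|g\|$.*

*Proof.* Let $e_j=q_j+\nu g_j-w=\nu(z_j-z_{j+1})$. By Lemma 2.1,

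$$\|e_j\|\le(1-1/\nu)^j\nu\|g_0\|,\qquad\|g_0\|\le\|g_j\|+\|w-z_j\|\le\nu\|g_j\|+\|e_j\|.$$

For $j=J-1$ these give $\|e_j\|\le\frac12\|g_j\|+\frac12\|e_j\|$. □

The following method first reduces the potential, as in [16, 25]. It then converts a small potential into a small residual, as in [21, 22]. Write $a_n=2n-1$.

**Algorithm 3: An extrapolated customized PPA**

*Phase 1.* Set $\hat z_0=q_0=z^0$. For $n=1,\dots,N$, compute

$$(q_n,g_n)=\mathcal R\Big(\frac{(n-1)^2q_{n-1}+a_n\hat z_{n-1}}{n^2}\Big),\qquad\hat z_n=\hat z_{n-1}-\frac\nu4a_ng_n.$$

*Phase 2.* Keep $(q_N,g_N)$, discard the other pairs, and set $\bar g_N=0$. For $n=N,\dots,1$, compute

$$(q_{n-1},g_{n-1})=\mathcal R\Big(q_n-\frac\nu4(a_n-4)\bar g_n\Big),\qquad\bar g_{n-1}=\bar g_n+\frac{a_n}{n^2}(g_{n-1}-\bar g_n).$$

Return $(q_0,g_0)$ and the corresponding $(\tilde x,\tilde y,\tilde\lambda)$.

**Theorem 6.2.** *Suppose that (1.1) has the exchange property with constant $\kappa$, and let $N\ge1$. Algorithm 3 uses $t=2NJ$ PPA steps, and its output satisfies*

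$$\|g_0\|\le\frac{6D}{\nu N^2}=O\Big(\frac{K\log^2(2K)\,D}{t^2}\Big).$$

*Proof.* In each phase write $V_n=\|g_n\|$ and $\Psi_n=\Psi(q_n,g_n)$.

*Phase 1.* Apply (3.4) at $(q_n,g_n)$ with two comparison pairs: $(q_{n-1},g_{n-1})$ with weight $(n-1)^2$, and $(z^*,0)$ with weight $a_n$. The first is absent when $n=1$. With Lemma 6.1, this gives

$$n^2\Psi_n-(n-1)^2\Psi_{n-1}\le-(\nu-1)n^2V_n^2+a_ng_n^T(\hat z_{n-1}-z^*)+K(n-1)^2V_nV_{n-1}.$$

Since $a_n\le2n$, the middle term on the right is at most

$$\frac2\nu\big(\|\hat z_{n-1}-z^*\|^2-\|\hat z_n-z^*\|^2\big)+\frac\nu2n^2V_n^2.$$

Summation gives $N^2\Psi_N+(\nu/2-1-K)\sum_nn^2V_n^2\le2D^2/\nu$. In particular,

$$\Psi_N+KV_N^2\le\frac{2D^2}{\nu N^2}.\tag{6.1}$$

*Phase 2.* Put

$$d_n=q_n-q_{n-1},\qquad s_n=\frac{g_{n-1}-\bar g_n}{n^2},\qquad P=\sum_{n=1}^Nn^2\|s_n\|^2,\qquad U=\sum_{n=1}^N\frac{V_{n-1}^2}{n^2}.$$

By (3.4),

$$\Psi_n-\Psi_{n-1}\ge g_{n-1}^Td_n-KV_nV_{n-1},\qquad\Psi_0-\Psi_n\ge-g_n^T(d_1+\dots+d_n)-KV_nV_0.$$

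Sum the first inequalities with weights $n^{-2}$ for $1\le n\le N$. Sum the second with weights $b_n=n^{-2}-(n+1)^{-2}$ for $1\le n<N$. The recursion for $\bar g_n$ gives $\bar g_n/n^2=\sum_{j=n}^{N-1}b_jg_j$, so the coefficient of $d_n$ is $s_n$. Bounding each product $V_iV_j$ by $(V_i^2+V_j^2)/2$ and using $n^{-2}\le4(n+1)^{-2}$, we obtain

$$\frac{\Psi_N-\Psi_0+KV_N^2}{N^2}\ge\sum_{n=1}^Ns_n^Td_n-\frac92KU.\tag{6.2}$$

By Lemma 6.1, $d_n=\frac\nu4a_n\bar g_n+\nu n^2s_n-e_n$ with $\|e_n\|\le V_{n-1}$. Also $a_ns_n=\bar g_{n-1}-\bar g_n$, $\bar g_N=0$ and $\bar g_0=g_0$. Hence

$$\sum_{n=1}^Ns_n^Td_n=\frac\nu8\Big(V_0^2-\sum_na_n^2\|s_n\|^2\Big)+\nu P-\sum_ns_n^Te_n\ge\frac\nu8V_0^2+\frac\nu2P-\frac{P+U}2.\tag{6.3}$$

Finally, $g_{n-1}=n^2s_n+g_0-\sum_{j\le n}a_js_j$. Hardy's inequality, $\sum_n\big(\frac1n\sum_{j\le n}\tau_j\big)^2\le4\sum_n\tau_n^2$, therefore gives

$$\sqrt U\le5\sqrt P+\frac\pi{\sqrt6}V_0,\qquad\text{so}\qquad U\le50P+4V_0^2.$$

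Combining (6.1)–(6.3) with $\Psi_0\ge0$ yields

$$\frac{2D^2}{\nu N^4}\ge\Big(\frac\nu8-20K\Big)V_0^2+\Big(\frac\nu2-251K\Big)P\ge\frac\nu{16}V_0^2,$$

which proves the theorem. □

## 7 Sharpness of the results

### 7.1 The leading constant and the exponents

Take $F=0$, $A=B=I$, $b=0$ and $\beta=1$. The exchange property holds with $\kappa=0$ for every $G$, since we can choose $d_y=0$. The PPA step gives $q=\operatorname{prox}_G(z)$.

Let $m=1$, $z^0=D$ and $\gamma_k\ge0$. Choose $G(y)=\eta|y|$ with $\eta=D/(1+\sum_{k<t}\gamma_k)$. Then $z^k\ge\eta$ and $g^k=\eta$ for all $k\le t$. So for every fixed $\kappa$ and constant $\gamma\in(0,2)$, the worst value of $\|g^t\|/D$ lies between

$$\frac1{\gamma t+1}\qquad\text{and}\qquad\frac1{\gamma t-T_\gamma}\qquad(\gamma t>T_\gamma).$$

The same example shows that uniformly bounded nonnegative factors cannot give the rate of Theorem 5.4.

For general $G$, Algorithm 1 is gradient descent with stepsizes $\gamma_k$ on the Moreau envelope of $G$. Every convex function with a 1-Lipschitz gradient is such an envelope. The two bounds in Theorem 5.4 imply an objective error $O(D^2t^{-p})$ for it. By [19], no predetermined real stepsizes achieve a smaller worst-case order in arbitrary dimension. The exponent in Theorem 5.4 is therefore optimal over the problems with the exchange property. We do not claim that it is optimal over the monotropic subclass.

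If $G$ is a separable quadratic, then $g=\Lambda z$ for an arbitrary diagonal matrix $\Lambda$ with entries in $[0,1)$. In sufficiently large dimension, methods whose iterates stay in $z^0+\operatorname{span}\{g^0,g^1,\dots\}$ have worst-case residual $\Omega(D/t^2)$ [26]. The exponent in Theorem 6.2 is thus optimal for such methods, even on monotropic problems.

### 7.2 The dependence on the matrices

**Proposition 7.1.** *Let $(A,B,E)$ be any matrices with $\chi\ge2$. There are a monotropic problem with these matrices, a starting point that is not a solution, and an integer $t\ge\chi^2$ such that*

$$\|g^t\|\ge\frac D{3\sqrt t}$$

*for all real factors $\gamma_0,\dots,\gamma_{t-1}$.*

*Proof.* Let $(e,r)$ and $d$ attain (3.1), and take $b=0$. Let $f_i=0$ if $e_i\ne0$, and let $f_i$ be the indicator of $\{0\}$ otherwise. Then $F$ and $G$ are indicators of subspaces $\mathcal X$ and $\mathcal Y$ with $d\in\mathcal X\times\mathcal Y$, and we can take $z^*=0$. Put $\mathcal U=A\mathcal X$ and $\mathcal V=B\mathcal Y$. From (2.1),

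$$g=\tfrac12(I-R_{\mathcal V}R_{\mathcal U})z,$$

where $R_{\mathcal U}$ and $R_{\mathcal V}$ are the reflections in these subspaces.

An element of $\mathcal U\cap\mathcal V$ has the form $By'$ with $u'\in\mathcal X\times\mathcal Y$ and $Cu'=0$. The support of $(Eu',0)$ is strictly contained in that of $(e,r)$, so $Eu'=0$. The minimality of $\|Bd_y\|$ then gives $Bd_y\perp By'$.

Thus $Bd_y\in\mathcal V$ is orthogonal to $\mathcal U\cap\mathcal V$, and its distance from $\mathcal U$ is at most $\|Cd\|=\|Bd_y\|/\chi$. The two subspaces consequently have a principal angle $\phi$ with $0<\sin\phi\le1/\chi$. On the corresponding plane, $R_{\mathcal V}R_{\mathcal U}$ is a rotation by $2\phi$. For $z$ in this plane and every real $\gamma$,

$$\|g\|=\|z\|\sin\phi,\qquad\|z-\gamma g\|^2=\big(1-\gamma(2-\gamma)\sin^2\phi\big)\|z\|^2\ge\|z\|^2\cos^2\phi.$$

Start at a nonzero point of the plane and take $t=\lceil1/\sin^2\phi\rceil$. Since $\sin^2\phi\le1/4$,

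$$\|g^t\|\ge D\sin\phi\cos^t\phi\ge(3/4)^{5/2}D/\sqrt t\ge D/(3\sqrt t).\qquad\square$$

So for every choice of matrices with $\chi\ge2$, the order $1/\sqrt t$ can persist for $\chi^2$ iterations, whatever the relaxation factors. For fixed $\gamma\in(0,2)$, Lemma 3.2 and Theorem 4.3 show that the residual is at most $2D/(\gamma t)$ after $O(m\chi^2\log(m\chi))$ iterations.

## 8 Conclusions

On monotropic programs, the customized PPA satisfies the subgradient inequality of a potential function, up to an error that is quadratic in the residuals and controlled by the matrices. After a transient that depends only on the matrices and $\gamma$, its last iterate converges at the rate $1/(\gamma t)$. This justifies over-relaxation, in the worst-case sense, for the iterate that is used in practice. Long relaxation steps improve the order to $t^{-\log_2(1+\sqrt2)}$, and extrapolation improves the residual to order $t^{-2}$. None of these results needs smoothness or strong convexity. It remains open whether a local form of the exchange property gives similar rates for the semidefinite and isotropic total variation models tested in [6].
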